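\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Nsw}{N_{\mathrm{switch}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof That Q-Learning Is Efficient\\ with Low Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Bai, Xie, Jiang and Wang (2019): over $K$ episodes of length $H$, Q-learning with UCB2 exploration has regret $\wt O(\sqrt{H^4SAT})$, where $T=KH$, and local switching cost $O(H^3SA\log(K/A))$. The algorithm and its parameters are unchanged. We bound the estimation error by a running average of nonnegative numbers. Such an average can barely decrease between two policy updates, so its current value controls the stale estimate as well as the fresh one. This removes the perturbation analysis and the double counting on which the original proof rests. The same lemma gives the $\wt O(\sqrt{H^3SAT})$ bound for the Bernstein version.
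\end{abstract}

\section{Introduction}

This paper is about Q-learning agents that may change their policy only rarely. The restriction arises whenever deployment is expensive, for instance when each new treatment rule needs approval. Bai, Xie, Jiang and Wang~\cite{bai} showed that it does not affect the order of the regret bound. The optimistic Q-learning algorithm of Jin et al.~\cite{jin} keeps its guarantee when it acts on a copy of its $Q$-table that is refreshed only logarithmically often.

The difficulty is that this algorithm learns with one table and acts with another. Errors pass through $H$ steps, so the mismatch may cost only a factor $1+O(1/H)$ at each step. The proof in~\cite{bai} achieves this by estimating the difference between the two tables and carrying it through the analysis of~\cite{jin}. We show that this difference never has to be estimated.

Our contributions are the following.
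\begin{itemize}
\item We handle the delay by one elementary lemma, which holds on every sample path and involves no probability (Section~\ref{sec:overview} and Lemma~\ref{lem:key}).
\item We deduce the main theorem of~\cite{bai}, with explicit constants (Section~\ref{sec:alg}). The complete proof is Appendix~\ref{app:main}. The only result it quotes is the Azuma--Hoeffding inequality; no lemma of~\cite{bai} or~\cite{jin} is assumed.
\item We obtain the Bernstein version from the same lemma, including the optimism and variance estimates that~\cite{bai} imports from~\cite{jin} (Appendix~\ref{app:bern}).
\end{itemize}

\subsection{Prior work}

\paragraph{Optimistic Q-learning}
The step size $(H+1)/(H+t)$, the bonuses, the proof of optimism, and the plan of losing a factor $1+O(1/H)$ per step are due to Jin et al.~\cite{jin}, and we keep them. Our inequality~\eqref{eq:tele} is a form of their Lemma~4.1(c). Writing regret as a sum of suboptimality gaps is standard, and was used for Q-learning by Yang, Yang and Du~\cite{yang}. For the Bernstein version we also use a total variance bound in the manner of~\cite{azar}, and we truncate small errors, an idea related to the clipping of~\cite{sj}. Zhang, Xue and Zheng~\cite{zxz} use such a truncation to control empirical variances in a stage-based algorithm.

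\paragraph{Low switching cost}
The UCB2 schedule comes from bandits~\cite{auer}. To our knowledge, the proof in~\cite{bai} is the only earlier proof of the theorems below. We take from it the observation~\eqref{eq:max} and the count of policy updates. The product of step-size factors in~\eqref{eq:slow} is also estimated there, as one step of the double counting. What is new here is to apply that estimate to a nonnegative upper bound on the whole error, before any summation.

Later work obtained better guarantees by changing the algorithm. Zhang, Zhou and Ji~\cite{zzj} replace the incremental update by averages over stages, and reach $\wt O(\sqrt{H^2SAT})$ regret for large $T$ with $O(H^2SA\log T)$ switches; see also~\cite{zxz}. Federated Q-learning~\cite{fed} freezes the value estimates during each round. These methods update values and policy together, so their analyses do not face the mismatch above and do not cover the algorithm of~\cite{bai}.

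\section{Problem setup}

We work with an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, transitions $\P_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. (With one action there is neither regret nor switching.) A policy $\pi$ picks an action $\pi^h(x)$ for each step $h$ and state $x$, and has value functions $V_h^\pi$. The optimal values lie in $[0,H]$ and satisfy
\[
Q_h^\star=r_h+\P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0,
\]
where $[\P_hV](x,a)=\E_{x'\sim\P_h(\cdot\mid x,a)}V(x')$.

\paragraph{Regret and local switching cost}
In episode $k\le K$ the agent follows a policy $\pi_k$ and visits the pairs $(x_h^k,a_h^k)$. The initial state $x_1^k$ may be chosen by an adversary who sees the past. As in~\cite{bai}, put
\[
\Reg(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(x_1^k),\qquad
\Nsw=\sum_{k=1}^{K-1}\bigl|\{(h,x):\pi_k^h(x)\ne\pi_{k+1}^h(x)\}\bigr|.
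\]

\paragraph{Other notation}
Let $T=KH$, let $p\in(0,1)$ be the failure probability, and let $\ell=\log(SAT/p)\ge\log2$. We write $[u]_+=\max\{u,0\}$, and $\wt O$ hides logarithmic factors.

\section{Q-learning with UCB2 exploration}
\label{sec:alg}

\subsection{Algorithm description}

Algorithm~\ref{alg} is the algorithm of~\cite{bai}, with their parameters
\[
\alpha_t=\frac{H+1}{H+t},\qquad \eta=\frac1{2H(H+1)},\qquad
r_\star=\Bigl\lceil\frac{\log(10H^2)}{\log(1+\eta)}\Bigr\rceil,\qquad
\tau(j)=\lceil(1+\eta)^j\rceil .
\]
The \emph{triggers} are the integers $1,\dots,\tau(r_\star)$ together with all $\tau(j)$, $j\ge1$. The running table $\wt Q$ is updated at every step. Actions come from the delayed table $Q$, one row of which is \emph{refreshed} whenever a visit count reaches a trigger. Ties are broken by a fixed rule, so $Q$ determines the policy.

\begin{algorithm}[ht]
\caption{Q-learning with UCB2 exploration~\cite{bai}}
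\label{alg}
\begin{algorithmic}
\STATE Set $\wt Q_h\equiv Q_h\equiv H$, $\wt V_h\equiv H$ and $N_h\equiv0$ for $h\le H$. Set $\wt V_{H+1}\equiv0$.
\FOR{each episode $k=1,\dots,K$ and each step $h=1,\dots,H$}
\STATE In the current state $x$, play $a=\argmax_{a'}Q_h(x,a')$ and observe the next state $x'$.
\STATE Increase $N_h(x,a)$ by one and call the result $t$.
\STATE $\wt Q_h(x,a)\gets(1-\alpha_t)\wt Q_h(x,a)+\alpha_t\bigl[r_h(x,a)+\wt V_{h+1}(x')+b_t\bigr]$.
\STATE $\wt V_h(x)\gets\min\{H,\max_{a'}\wt Q_h(x,a')\}$.
\STATE If $t$ is a trigger, refresh: $Q_h(x,\cdot)\gets\wt Q_h(x,\cdot)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret and switching cost guarantee}

The main theorem is Theorem~2 of~\cite{bai}. We state it with the constants that our proof gives.

\begin{theorem}[Hoeffding bonus]
\label{thm:main}
Let $b_t=c\sqrt{H^3\ell/t}$ with $c\ge2$. With probability at least $1-p$, Algorithm~\ref{alg} satisfies
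\[
\Reg(K)\le38c\sqrt{H^4SAT\ell}.
\]
On every run, $\Nsw\le H^3SA\bigl(13+5\log(1+\frac K{SA})\bigr)$.
\end{theorem}

In particular $\Nsw=O(H^3SA\log(K/A))$. This is the form given in~\cite{bai}, which presupposes that $K/A$ is bounded away from $1$, say $K\ge2A$.

\paragraph{Bernstein version}
A bonus based on empirical variances, recalled in Appendix~\ref{app:bern}, saves a factor $\sqrt H$. This is Theorem~3 of~\cite{bai}.

\begin{theorem}[Bernstein bonus]
\label{thm:bern}
Use the bonus~\eqref{eq:bonus}, with $c_2\ge4$ and with $c_1$ sufficiently large in terms of $c_2$. With probability at least $1-p$, Algorithm~\ref{alg} satisfies
\[
\Reg(K)=O\bigl(\sqrt{H^3SAT\ell^2}+\sqrt{H^9S^3A^3\ell^4}\bigr),
\]
where the constant depends only on $c_1,c_2$. This is $\wt O(\sqrt{H^3SAT})$ once $T\ge H^6S^2A^2\ell^2$. The switching cost obeys the bound of Theorem~\ref{thm:main}.
\end{theorem}

\section{Proof overview of Theorem~\ref{thm:main}}
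\label{sec:overview}

The switching cost is bounded by counting triggers, so the work lies in the regret. Suppose that the agent is about to play $a$ at $(h,x)$. Let $q_t$ be the current value of $\wt Q_h(x,a)$, after $t$ visits, and let $q_s$ be its value at the last refresh. No other entry of the row has moved since then, so $\wt V_h(x)\le\max\{q_s,q_t\}$.

The original proof writes this maximum as $q_s+[q_t-q_s]_+$. A perturbation lemma expands the second term and controls it with a second family of martingales. Errors from step $h+1$ then appear under two different systems of weights. An error accumulation lemma regroups these weights and compares them, block by block, with the weights of undelayed Q-learning.

We bound the error first and take the maximum afterwards.
\begin{enumerate}
\item[(i)] Since the bonus dominates the noise, $q_t-Q_h^\star(x,a)\le u_t$, where
\[
u_t=(1-\alpha_t)u_{t-1}+\alpha_ty_t,\qquad y_t=(\text{error at step }h+1)+2b_t\ \ge\ 0 .
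\]
\item[(ii)] Since $y_t\ge0$, we have $u_t\ge(1-\alpha_t)u_{t-1}$. The step sizes used since the last refresh add up to at most $1/(2H)$, so $\max\{u_s,u_t\}\le(1+1/H)u_t$.
\item[(iii)] Multiplied by $H+t$, the recursion telescopes to $\sum_tu_t\le(1+1/H)\sum_ty_t$.
\end{enumerate}
Thus errors grow by a factor $(1+1/H)^2$ per step, and by at most $e^2$ over the horizon.

Step (ii) replaces both the perturbation lemma and the error accumulation lemma. It is not available for the error $q_t-Q_h^\star(x,a)$ itself, whose updates contain noise of either sign. Step (iii) treats errors and bonuses together. It replaces the estimate for weighted sums of bonuses in~\cite{jin}, and the exchange of summations used in~\cite{jin,bai} and in the stage-based analysis of~\cite{zzj}.

\section{Conclusion}

In this proof, delayed Q-learning takes only a few more lines than ordinary Q-learning, which is the case $s=t$. The regret bound uses one property of the schedule: the step sizes used at a row since its last refresh add up to $O(1/H)$. This also accounts for the switching cost. Each of the $HSA$ table entries uses a total step size of $O(H\log K)$, and so needs $O(H^2\log K)$ refreshes. Our argument does not decide whether the same algorithm tolerates $\eta$ of order $1/H$, which would match the switching cost of~\cite{zzj}.

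\begin{thebibliography}{9}
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{azar} M.~G.~Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{bai} Y.~Bai, T.~Xie, N.~Jiang and Y.-X.~Wang. Provably efficient Q-learning with low switching cost. \emph{NeurIPS}, 2019. arXiv:1905.12849.
\bibitem{jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I.~Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018. arXiv:1807.03765.
\bibitem{sj} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.
\bibitem{yang} K.~Yang, L.~F.~Yang and S.~S.~Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021. arXiv:2006.09118.
\bibitem{zxz} H.~Zhang, L.~Xue and Z.~Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.
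\bibitem{zzj} Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020. arXiv:2004.10019.
\bibitem{fed} Z.~Zheng, F.~Gao, L.~Xue and J.~Yang. Federated Q-learning: linear regret speedup with low communication cost. \emph{ICLR}, 2024. arXiv:2312.15023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Notation}

For a sequence $y=(y_1,y_2,\dots)$, define its running average by $\av y_0=0$ and
\begin{equation}
\label{eq:avg}
\av y_t=(1-\alpha_t)\av y_{t-1}+\alpha_ty_t .
\end{equation}
Since $\alpha_1=1$, for $t\ge1$ this is a convex combination of $y_1,\dots,y_t$ with deterministic weights. As $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{H+t-1}\alpha_t\le\alpha_t$, induction shows that each weight is at most $\alpha_t\le2H/t$. The squared weights therefore sum to at most $2H/t$.

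Let $\wt V_h^k$ be $\wt V_h$ at the start of episode $k$. Define the value error and the gap by
\[
\phi_h^k=(\wt V_h^k-V_h^\star)(x_h^k),\qquad
\Delta_h^k=V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)\in[0,H].
\]

The remaining symbols refer to a triple $(h,x,a)$, which we suppress. The triple is visited in episodes $k_1<\dots<k_n$, and $q_t$ is the value of $\wt Q_h(x,a)$ after $t$ visits. Without changing the law of the run, we draw independent states $X_1,\dots,X_K\sim\P_h(\cdot\mid x,a)$ in advance, and reveal $X_t$ as the next state at the $t$-th visit. Put
\[
q^\star=Q_h^\star(x,a),\qquad f_t=\phi_{h+1}^{k_t},\qquad
\xi_t=V_{h+1}^\star(X_t)-[\P_hV_{h+1}^\star](x,a).
\]
By the Bellman equation, the bracket in the $t$-th update equals $q^\star+f_t+\xi_t+b_t$. Hence
\begin{equation}
\label{eq:q}
q_t=q^\star+\av{f+\xi+b}_t\qquad(1\le t\le n).
\end{equation}

\subsection{Basics}

We use the Azuma--Hoeffding inequality in the following form. If $(Y_i)$ is a finite adapted sequence and $Y_i$ lies in a fixed interval of length $L_i$, then $\sum_i(Y_i-\E[Y_i\mid\text{past}])$ exceeds $\lambda>0$ with probability at most $\exp(-2\lambda^2/\sum_iL_i^2)$. The same holds for its negative.

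\begin{lemma}[Concentration]
\label{lem:conc}
For any choice of bonus, with probability at least $1-p/2$,
\begin{gather}
|\av\xi_t|\le2\sqrt{H^3\ell/t}\quad\text{for all triples and all }1\le t\le K,\label{eq:noise}\\
\Reg(K)\le\sum_{k,h}\Delta_h^k+2H^2\sqrt{K\ell}.\label{eq:gaps}
\end{gather}
\end{lemma}

\begin{proof}
The $\xi_i$ are independent, centered, and lie in an interval of length $H$. So for $\av\xi_t$ we have $\sum_iL_i^2\le2H^3/t$, and \eqref{eq:noise} fails with probability at most $2SATe^{-4\ell}\le p/4$.

Next, $\Delta_h^k=V_h^\star(x_h^k)-(r_h+\P_hV_{h+1}^\star)(x_h^k,a_h^k)$. Given the past and $x_1^k$, the expectation of $\sum_h\Delta_h^k\in[0,H^2]$ therefore telescopes to $(V_1^\star-V_1^{\pi_k})(x_1^k)$. So \eqref{eq:gaps} fails with probability at most $e^{-8\ell}\le p/4$.
\end{proof}

\subsection{Running averages under delayed updates}

Let $\rho=(1+1/H)^2$, so that $\rho^H\le e^2$.

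\begin{lemma}[The cost of delay]
\label{lem:key}
Fix a run of Algorithm~\ref{alg}, with any bonus, and a triple $(h,x,a)$. Suppose that $z\ge0$ and $y_1,\dots,y_n\ge0$ satisfy $q_t\le z+\av y_t$ for $1\le t\le n$. Then
\[
\sum_{t=1}^n\bigl[\wt V_h^{k_t}(x)-z\bigr]_+\le H+\rho\sum_{t=1}^ny_t .
\]
\end{lemma}

\begin{proof}
Write $u_t=\av y_t\ge0$. The first visit contributes at most $H$. Consider visit $t+1$, where $1\le t<n$. Let $s$ be the value of $N_h(x,a)$ at the latest earlier refresh of $Q_h(x,\cdot)$. The first visit caused a refresh, so $1\le s\le t$. Since the latest refresh, $a$ has been the greedy action at $(h,x)$. The other entries of $\wt Q_h(x,\cdot)$ have thus not moved, and are still at most $q_s$. Hence
\begin{equation}
\label{eq:max}
\wt V_h^{k_{t+1}}(x)\le\max\{q_s,q_t\}.
\end{equation}
The interval $(s,t]$ contains no trigger, hence no power of $1+\eta$, so $t\le(1+\eta)s$. It follows that $\sum_{j=s+1}^t\alpha_j\le(t-s)\frac{H+1}s\le\frac1{2H}$. Because $y\ge0$,
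\begin{equation}
\label{eq:slow}
u_t\ge u_s\prod_{j=s+1}^t(1-\alpha_j)\ge\Bigl(1-\frac1{2H}\Bigr)u_s\ge\frac{u_s}{1+1/H}.
\end{equation}
So visit $t+1$ contributes at most $\max\{u_s,u_t\}\le(1+1/H)u_t$.

Finally, multiplying \eqref{eq:avg} by $H+t$ gives $Hu_t+tu_t-(t-1)u_{t-1}=(H+1)y_t$. Sum over $t$ and drop the term $nu_n\ge0$ to get
\begin{equation}
\label{eq:tele}
\sum_{t=1}^nu_t\le\Bigl(1+\frac1H\Bigr)\sum_{t=1}^ny_t ,
\end{equation}
which proves the lemma.
\end{proof}

\subsection{Proof of the theorem}

\paragraph{Part I: Regret}
Work on the event of Lemma~\ref{lem:conc}. As $c\ge2$ and $b$ is decreasing, $|\av\xi_t|\le b_t\le\av b_t$. So \eqref{eq:q} gives
\begin{equation}
\label{eq:sandwich}
\av f_t\le q_t-q^\star\le\av{f+2b}_t .
\end{equation}
The left inequality shows that every $\phi_h^k$ is nonnegative, by backward induction from $\phi_{H+1}^k=0$. Indeed, if $f\ge0$ for all triples at step $h$, then $\wt Q_h\ge Q_h^\star$ at all times (unvisited entries equal $H$), and so $\wt V_h\ge V_h^\star$.

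The right inequality now lets us apply Lemma~\ref{lem:key} with $z=q^\star$ and $y=f+2b$. Sum over the pairs $(x,a)$ visited at step $h$, of which there are at most $\min\{SA,K\}\le\sqrt{SAK}$. Since $\wt V_h^k(x_h^k)-Q_h^\star(x_h^k,a_h^k)=\phi_h^k+\Delta_h^k$, we get
\[
\sum_k\phi_h^k+\sum_k\Delta_h^k\le\rho\sum_k\phi_{h+1}^k+H\sqrt{SAK}+\rho\sum_{x,a}\sum_{t\le n}2b_t .
\]
Multiply by $\rho^{h-1}$ and sum over $h$. The $\phi$ terms cancel, except for $\sum_k\phi_1^k\ge0$ on the left. Therefore
\begin{equation}
\label{eq:total}
\sum_{k,h}\Delta_h^k\le e^2\Bigl(H^2\sqrt{SAK}+\sum_{h,x,a}\sum_{t\le n}2b_t\Bigr).
\end{equation}
At each step $h$ the counts $n$ add up to $K$, so $\sum_{x,a}\sum_{t\le n}t^{-1/2}\le2\sum_{x,a}\sqrt n\le2\sqrt{SAK}$. As $c\sqrt\ell\ge1$, the right side of \eqref{eq:total} is at most $5e^2c\sqrt{H^5SAK\ell}\le37c\sqrt{H^4SAT\ell}$. Now \eqref{eq:gaps} gives the regret bound.

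\paragraph{Part II: Local switching cost}
A refresh changes the policy at no more than one pair $(h,x)$. A triple visited $n$ times causes at most
\[
\tau(r_\star)+\frac{\log(1+n)}{\log(1+\eta)}\le13H^2+5H^2\log(1+n)
\]
refreshes. Here we used $\tau(r_\star)\le\lceil10H^2(1+\eta)\rceil$, $\eta\le1/4$ and $1/\log(1+\eta)\le1+1/\eta$. The mean of $n$ over the $HSA$ triples is $K/(SA)$, so concavity of the logarithm finishes the proof. \qed

\section{Q-learning with UCB2-Bernstein exploration}
\label{app:bern}

\subsection{Algorithm description}

For a triple $(h,x,a)$, let $v_i=\wt V_{h+1}^{k_i}(X_i)$, and let $W_t=\frac1t\sum_{i\le t}v_i^2-(\frac1t\sum_{i\le t}v_i)^2$ be the empirical variance.\footnote{The pseudocode in~\cite{bai} omits one factor $1/t$ in the second term. We read $W_t$ as the empirical variance, as their analysis does.} With $\beta_0=0$, the bonus of~\cite{jin,bai} is
\begin{equation}
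\label{eq:bonus}
\begin{gathered}
\gamma_t=\sqrt{\frac{H(W_t+H)\ell}t}+\frac{\sqrt{H^7SA}\,\ell}t,\qquad
\beta_t=\min\Bigl\{c_1\gamma_t,\ c_2\sqrt{H^3\ell/t}\Bigr\},\\
b_t=\frac{\beta_t-(1-\alpha_t)\beta_{t-1}}{2\alpha_t}.
\end{gathered}
\end{equation}
Thus $\av b_t=\beta_t/2$, and \eqref{eq:q} becomes
\begin{equation}
\label{eq:qb}
q_t=q^\star+\av f_t+\av\xi_t+\beta_t/2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bern}}

Part II above does not depend on the bonus, so only the regret needs proof. Below, $\lesssim$ and $\asymp$ hide constants that may depend on $c_2$ but not on $c_1$. Let $v_i^\star=V_{h+1}^\star(X_i)$. Write $\sigma^2=\sigma_h^2(x,a)$ for its variance, and $W_t^\star$ for the empirical variance of $v_1^\star,\dots,v_t^\star$.

We also need Bernstein's inequality. A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance $\nu$, has absolute value at most $\sqrt{2\nu\lambda}+2M\lambda/3$ with probability at least $1-2e^{-\lambda}$.

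\begin{lemma}[Concentration with variances]
\label{lem:concb}
With probability at least $1-p/2$, for all triples and all $1\le t\le K$,
\[
|\av\xi_t|\lesssim\sqrt{\frac{H\sigma^2\ell}t}+\frac{H^2\ell}t,\qquad
|W_t^\star-\sigma^2|\lesssim H+\frac{H^3\ell}t,\qquad
\sum_{k,h}\sigma_h^2(x_h^k,a_h^k)\lesssim HT+H^4\ell .
\]
\end{lemma}

\begin{proof}
We use $3SAT+1$ tail bounds, each with failure probability $p/(8SAT)$; note that $\log(16SAT/p)\le5\ell$. The first claim is Bernstein's inequality with $M=2H^2/t$ and $\nu\le2H\sigma^2/t$. For the second, Azuma--Hoeffding applied to the first two empirical moments gives $|W_t^\star-\sigma^2|\lesssim H^2\sqrt{\ell/t}\le H+H^3\ell/t$.

For the third, consider one episode, conditionally on the past and on $x_1$. Put $m_h=[\P_hV_{h+1}^\star](x_h,a_h)$, so that $0\le m_h\le V_h^\star(x_h)\le H$. Then
\begin{align*}
\E\sum_h\sigma_h^2(x_h,a_h)&=\E\sum_h\bigl(V_{h+1}^\star(x_{h+1})^2-m_h^2\bigr)
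\le\E\sum_h\bigl(V_h^\star(x_h)^2-m_h^2\bigr)\\
&\le2H\,\E\sum_h\bigl(V_h^\star(x_h)-m_h\bigr)=2HV_1^\star(x_1)\le2H^2 .
\end{align*}
Each episode contributes a number in $[0,H^3]$. By Azuma--Hoeffding, the total is $\lesssim H^2K+H^3\sqrt{K\ell}\lesssim HT+H^4\ell$.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:concb}. The next lemma does not assume optimism.

\begin{lemma}[Large errors have a small sum]
\label{lem:large}
For every $h\le H+1$, we have $\sum_k[\phi_h^k-1]_+\lesssim H^5SA\ell$.
\end{lemma}

\begin{proof}
Let $\theta_h=(H+1-h)/H\in[0,1]$, $\Psi_h=\sum_k[\phi_h^k-\theta_h]_+$ and $d_t=c_2\sqrt{H^3\ell/t}$. By \eqref{eq:noise} and $c_2\ge4$, we have $\av\xi_t+\beta_t/2\le d_t\le\av d_t$. Since $\theta_h=\theta_{h+1}+1/H$, \eqref{eq:qb} gives
\[
q_t\le q^\star+\theta_h+\av y_t,\qquad\text{where } y_t=[f_t-\theta_{h+1}]_++[d_t-1/H]_+ .
\]
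The last term vanishes for $t>c_2^2H^5\ell$, so its sum over $t$ is at most $2c_2^2H^4\ell$. Apply Lemma~\ref{lem:key} with $z=q^\star+\theta_h\le V_h^\star(x)+\theta_h$, and sum over $(x,a)$:
\[
\Psi_h\le\rho\Psi_{h+1}+SA(H+2\rho c_2^2H^4\ell).
\]
As $\Psi_{H+1}=0$ and $\rho^H\le e^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Put $R_t=H+H^6SA\ell/t$ and $g_t=\sqrt{H(\sigma^2+R_t)\ell/t}$. Both decrease in $t$. We show by backward induction on $h$ that all $\phi_h^k\ge0$ and that
\begin{equation}
\label{eq:sandwichb}
\av f_t\le q_t-q^\star\le\av{f+Cc_1g}_t ,
\end{equation}
where $C$ depends only on $c_2$.

Suppose that all $\phi_{h+1}^k\ge0$, and fix a triple at step $h$. Then $0\le v_i^\star\le v_i\le H$ and $v_i-v_i^\star=f_i$. Replacing $v^\star$ by $v$ raises the empirical second moment, and also the squared empirical mean, by an amount in $[0,\frac{2H}t\sum_{i\le t}f_i]$. By Lemma~\ref{lem:large},
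\[
|W_t-W_t^\star|\le\frac{2H}t\sum_{i\le t}f_i\le2H+\frac{2H}t\sum_k[\phi_{h+1}^k-1]_+\lesssim R_t .
\]
With Lemma~\ref{lem:concb} this gives $|W_t-\sigma^2|\lesssim R_t$, and so
\[
\gamma_t\asymp\sqrt{H(W_t+R_t)\ell/t}\asymp g_t .
\]
Lemma~\ref{lem:concb} also gives $|\av\xi_t|\lesssim g_t$. Hence $|\av\xi_t|\le c_1\gamma_t/2$ once $c_1$ is large enough in terms of $c_2$. Together with \eqref{eq:noise}, this shows $|\av\xi_t|\le\beta_t/2$. Moreover $\beta_t\le c_1\gamma_t\le Cc_1g_t\le Cc_1\av g_t$. Now \eqref{eq:qb} yields \eqref{eq:sandwichb}, whose left inequality gives $\phi_h^k\ge0$ as before. This completes the induction.

Inequality \eqref{eq:sandwichb} is \eqref{eq:sandwich} with $Cc_1g$ in place of $2b$, so \eqref{eq:total} holds with the same replacement. To sum $g_t$, note that
\[
g_t\le\sqrt{\frac{H(\sigma^2+H)\ell}t}+\frac{\sqrt{H^7SA}\,\ell}t,\qquad
\sum_{h,x,a}\sum_{t\le n}\frac1t\lesssim HSA\ell .
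\]
By Cauchy--Schwarz and the third bound of Lemma~\ref{lem:concb},
\[
\sum_{h,x,a}\sum_{t\le n}g_t\lesssim\sqrt{H\ell\,(HT+H^4\ell)\,HSA\ell}+\sqrt{H^9S^3A^3}\,\ell^2
\lesssim\sqrt{H^3SAT\ell^2}+\sqrt{H^9S^3A^3\ell^4}.
\]
The remaining terms in \eqref{eq:total} and \eqref{eq:gaps} are $e^2\sqrt{H^3SAT}$ and $2\sqrt{H^3T\ell}$, and both are absorbed in this bound.
\end{proof}

\end{document}
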